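# Estimating Hybrid Norms of Arbitrary Order over Insertion-Only Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid (or cascaded) norm of an $n_1\times\dots\times n_d$ tensor is obtained by taking the $\ell_{p_d}$ norm along the last index, then the $\ell_{p_{d-1}}$ norm along the preceding index, and so on. We determine its one-pass space complexity over insertion-only streams, for every order $d$, up to a factor $N^{o(1)}$, where $N=\prod_i n_i$. For exponents in a fixed interval $[1,r]$, fixed relative error and streams of polynomial length, the complexity is
$$N^{o(1)}\cdot\prod_{i=1}^d n_i^{\max(0,\,1-2/p_i)} .$$
The $o(1)$ term is uniform in $d$, which may be as large as $\log_2N$. In particular, $N^{o(1)}$ bits suffice whenever all exponents lie in $[1,2]$. The usual method of nesting one sketch inside another loses a factor exponential in $d$. We avoid this loss through a reweighting iteration that converges in $O(\log\log N)$ stages at any order, and we run all its stages in the same pass.

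## 1 Introduction

Network monitors often aggregate traffic along several attributes in turn, with a different measure for each. They may add up volume over ports, measure its concentration over hosts, add the results within each subnet, and measure concentration again over subnets. Addresses are themselves hierarchical, so such a computation can have as many levels as a packet header has bits.

Let $A$ be an $n_1\times\dots\times n_d$ tensor with every $n_i\ge2$, and let $A_j$ be the slice whose first index is $j$. The *hybrid norm* of $A$ is
$$\|A\|_{p_1,\dots,p_d}=\Big(\sum_{j=1}^{n_1}\|A_j\|_{p_2,\dots,p_d}^{p_1}\Big)^{1/p_1},$$
where the norm of a scalar is its absolute value. The hybrid frequency moment of Ganguly, Bansal and Dube [10] is the case $d=2$: if the $A_j$ are the columns, then $F_{p,q}(A)=\|A\|_{pq,p}^{pq}$. We write
$$N=\prod_i n_i,\qquad \Delta=\prod_i n_i^{\max(0,\,1-2/p_i)} .$$

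**Data stream model.** The tensor starts at zero, and each record adds one to an entry. There are at most $M$ records, in arbitrary order, where $M\ge N$ is known. The space of an algorithm is the number of bits it retains between records, including random seeds. We do not restrict the computation performed on a record.

**Prior work.** For $d=1$ and fixed error, the space complexity is $\Delta$ up to polylogarithmic factors [1, 7, 12, 13]. Cormode and Muthukrishnan [9] introduced cascaded aggregates of matrices. Ganguly, Bansal and Dube [10] estimate $F_{p,q}$, for $p\le2$, in polylogarithmic space when $q\le1$ and in space $\tilde O(n^{1-1/q})$ when $1<q\le2$. Jayram and Woodruff [15] and Andoni, Krauthgamer and Onak [3] obtain nearly tight bounds for matrices when deletions are allowed. Large approximation factors are treated in [16], and iterated product norms with few levels in [2]. Błasiok et al. [5] settle all symmetric norms, a class that excludes most hybrid norms.

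Two constructions appear in [10]. The first multiplies stable random variables (see also [19]). It can be iterated, but only when $p_1\le\dots\le p_d\le2$. The second, which also underlies [3], stores a sketch of the inner norm in each cell of a sketch of the outer norm. Each level of this nesting costs at least a logarithmic factor, so the resulting bound is trivial once $d$ reaches about $\log N/\log\log N$.

**Contributions.** Fix $r\ge2$. For every $d$ and all $p_1,\dots,p_d\in[1,r]$, we estimate the hybrid norm of an insertion-only stream to within $1\pm\epsilon$, in one pass, using
$$\Delta\cdot(\epsilon^{-1}\log M)^{O(\log^{3/4}M)}$$
bits (Theorem 3). The hidden constant depends only on $r$. A standard reduction shows that $\Omega(\Delta)$ bits are necessary. Thus, for fixed $\epsilon$ and $5N\le M\le N^{O(1)}$, the space complexity is $\Delta N^{o(1)}$. Levels with $p_i\le2$ contribute nothing to its exponent, whatever their number and position.

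As an example, let every $n_i=2$, let the exponents alternate between 2 and 1, and let $4\mid d$. Our algorithm uses $N^{o(1)}$ bits. This norm contains $F_{1,2}^{1/2}$ of an $N^{1/4}\times N^{1/4}$ matrix, so with deletions it needs $\Omega(N^{1/8})$ bits [15].

The algorithm views the tensor as a tree of height $O(\log^{1/4}M)$ and fan-in $b=2^{O(\log^{3/4}M)}$. For the value $V$ of a node it computes overestimates $f_0,f_1,\dots$ with $f_k^r\lesssim f_{k-1}^{r-1}V$. Stage $k$ calls stage $k-1$ on all children, but calls stage $k$ on only a few children at a time. The factor $b$ is therefore paid once per stage, and $O(\log\log M)$ stages suffice. In one pass, the difficulty is to choose those few children before their updates have arrived.

The iteration is inspired by the contraction for Lewis weights [8] and by linearly convergent mirror descent [18]. We also use the logarithmic method [4] and precision sampling [3]. The search structure of Section 3 builds on pick-and-drop sampling [6] and on the separation of samples by age in [14].

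## 2 Preliminaries

All constants may depend on $r$. We take $M=2^\lambda$ with $\lambda\ge2$. We assume $\epsilon\ge1/M$, since otherwise the claimed space suffices to store $A$. A *dyadic number* is an integer power of two. "With high probability" (whp) means with probability $1-M^{-c}$ for any prescribed constant $c$.

Every sampling probability below is at least $M^{-O(1)}$ and is tacitly rounded up to a dyadic number. Thus $O(\lambda)$ random bits suffice for each sampling decision. Vectors are nonnegative, and powers of vectors are coordinatewise.

**Formulas and weights.** A *formula* is a norm obtained by composing $\ell_p$ norms along a rooted tree whose leaves are the coordinates. It is monotone, and each standard basis vector has norm one. Its restriction to a set $G$ of coordinates is again a formula, and $x_G$ denotes the restriction of $x$. The next lemma is a standard consequence of $r$-concavity [17]. We use it both for the given $r$ and for $r=2$.

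**Lemma 1.** *Consider a formula with exponents in $[1,r]$. Then $\sum_i\|x_i\|^r\le\|\sum_ix_i\|^r$ for all vectors $x_i$. Moreover, for every strictly positive $u$ there are weights $\omega=\omega(u)$ such that, for all $z$ and $y$,*
$$\|z\|^r\le\sum_a\omega_az_a^r,\qquad \sum_a\omega_au_a^{r-1}y_a\le\|u\|^{r-1}\|y\|. \tag{1}$$

*Proof.* The function $\Phi(x)=\|x^{1/r}\|^r$ is a composition of the concave nondecreasing functions $(\sum_ax_a^{p/r})^{r/p}$. It is therefore concave. It is homogeneous of degree one, hence superadditive, and the first claim follows from $\sum_ix_i^r\le(\sum_ix_i)^r$.

Let $\gamma$ be the gradient of the norm at $u$, and let $\omega=\nabla\Phi(u^r)$. Then $\omega_a=\|u\|^{r-1}\gamma_au_a^{1-r}$. Concavity and homogeneity give $\Phi(x)\le\langle\omega,x\rangle$. Convexity and homogeneity of the norm give $\langle\gamma,y\rangle\le\|y\|$. ∎

In particular, $\sum_a\omega_au_a^r=\|u\|^r$ and $1\le\omega_a\le(\|u\|/u_a)^{r-1}$.

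**Online weights.** Consider a formula with exponents in $[1,2]$ whose coordinates arrive one at a time, each with a *size* $\sigma_a>0$. Number the coordinates in order of arrival. A *group* is a set $\{j2^l+1,\dots,(j+1)2^l\}$ all of whose members have arrived. A group is *current* if it is maximal.

Let $g$ bound the number of possible group cardinalities. At most $g$ groups are current, and they partition the arrived coordinates. Groups of equal cardinality are disjoint, so Lemma 1 gives
$$\sum_G\|x_G\|^2\le g\|x\|^2. \tag{2}$$
Using Lemma 1 with $r=2$, put
$$\omega^G=\omega(\sigma_G),\qquad \pi_a=\min_{G\ni a}\frac{\omega^G_a\sigma_a^2}{\|\sigma_G\|^2}.$$

**Lemma 2.** *Each $\pi_a$ is nonincreasing in time. At all times $\sum_a\pi_a\le g$, and every $z$ on the arrived coordinates satisfies*
$$\|z\|^2\le g\|\sigma\|^2\sum_a\pi_a(z_a/\sigma_a)^2 .$$

*Proof.* The minimum defining $\pi_a$ ranges over a growing set. The $\pi_a$ sum to at most one over each current group. For the last claim, assign each $a$ to a group $G(a)$ attaining its minimum. By the triangle inequality and (1),
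$$\|z\|\le\sum_G\|\sigma_G\|\Big(\sum_{a:G(a)=G}\pi_a(z_a/\sigma_a)^2\Big)^{1/2}.$$
Apply Cauchy–Schwarz and (2). ∎

**Three elementary facts.** Let $X=\sum_ax_a$. Sample each $a$ independently with probability $q_a\ge\min(1,x_a/\nu)$, and let $\hat X$ be the sum of $x_a/q_a$ over the sample. For $0<\eta\le1$, Bernstein's inequality gives, whp,
$$|\hat X-X|\le\eta X+O(\nu\lambda/\eta). \tag{3}$$

Next, suppose $V>0$, $K\ge1$ and $f_k^r\le Kf_{k-1}^{r-1}V$ for $k\ge1$. By induction,
$$f_k/V\le K\,(f_0/V)^{(1-1/r)^k}. \tag{4}$$

Finally, let $x,y\ge1$, and suppose $S(k,h)\le T$ when $k=0$ or $h=0$. Again by induction,
$$S(k,h)\le T+xS(k-1,h-1)+yS(k,h-1)\ \text{ implies }\ S(k,h)\le T(3x)^k(3y)^h. \tag{5}$$

**The tree.** Let $\beta=2^{\lceil\lambda^{3/4}\rceil}$. At most $\lambda^{1/4}$ sides $n_i$ exceed $\beta$. Pad each of these with zeros to a power of two, and split it into sides of length at most $\beta$ with the same exponent. This preserves the norm and multiplies $N$ and $\Delta$ by at most $2^{\lambda^{1/4}}$.

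Now group consecutive indices greedily, closing a block when the product of its sides reaches $\beta$. We obtain a tree of height $D=O(\lambda^{1/4})$ and fan-in at most $b=\beta^2$. Its leaves, at height zero, are the entries. Each internal node applies a formula $\|\cdot\|$ to its children. For a node $v$ and an interval $I$ of stream positions, $V(v,I)$ is the value of $v$ on the updates in $I$. It is either zero or at least one.

Let $\|\cdot\|'$ and $V'$ be obtained by replacing every $p_i$ by $\min(p_i,2)$. Let $\delta_h$ be the product of $n_i^{\max(0,1-2/p_i)}$ over the block at height $h$, and put $\Delta_h=\delta_1\cdots\delta_h$. Hölder's inequality gives, at height $h$,
$$\|z\|\le\|z\|'\le\sqrt{\delta_h}\,\|z\|,\qquad V\le V'\le\sqrt{\Delta_h}\,V. \tag{6}$$

An *item* of a node is a pair $a=(c,i)$, where $c=c(a)$ is a child and $0\le i\le O(\lambda)$. The norm of a vector $x$ indexed by items means the norm of $(\sum_{a:c(a)=c}x_a)_c$. This is again a formula. Items will be the arriving coordinates of Lemma 2, so we can take $g=O(\lambda)$.

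**Seeds.** Each of Sections 4–6 uses one independent seed for each stage and height. All calls at that stage and height share the seed, so two calls with the same arguments return the same value. When analyzing a call, we fix the seeds of lower heights and of earlier sections.

There are $M^{O(1)}$ possible argument lists, and we take a union bound over all of them, whether or not the call is made. A run that exceeds its space bound is aborted and counted as a failure.

## 3 The Search data structure

In this section we find large values among functions that are accessible only through small-space subroutines.

A *window* is an interval $\{j2^l+1,\dots,(j+1)2^l\}$ of stream positions. A nonnegative function $z$ on windows is *regular* if it takes values in $\{0,1\}$ on single positions, and
$$\sqrt{z(J_1)^2+z(J_2)^2}\le z(J)\le z(J_1)+z(J_2)$$
whenever $J_1,J_2$ are the halves of $J$. By Lemma 1, each $V'(v,\cdot)$ is regular.

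For an interval $I$, let $z^*(I)$ be the maximum of $z$ over windows in $I$, with $z^*(\emptyset)=0$. Every interval is a disjoint union of at most $2\lambda$ maximal windows. Hence
$$\sum_iz(J_i)^2\le2\lambda\, z^*(I)^2\quad\text{for disjoint windows }J_i\subseteq I, \tag{7}$$
$$z(J)\le2\lambda\sum_iz^*(I_i)\quad\text{if the intervals }I_i\text{ partition the window }J. \tag{8}$$

For $x\ge1$, an *$x$-atom* is a minimal window of value at least $x$. The $x$-atoms are disjoint and have value less than $2x$. A window $J$ containing exactly $m\ge1$ of them splits into these atoms and at most $m\lambda$ windows of value less than $x$. Therefore
$$z(J)<m(\lambda+2)x. \tag{9}$$

We say that $z$ is *evaluable in space $S\ge\lambda$* if an $S$-bit algorithm, started at the beginning of any window, returns its value at the end. By running one copy for each window length, a *monitor* learns the values of all windows that begin after it is started. It uses $O(\lambda S)$ bits.

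The input to $\mathrm{Search}(w,Q)$ consists of regular functions $z_1,\dots,z_n$ and intervals $I_1,\dots,I_n$, where $n\le M^{O(1)}$. At each position we are told which intervals contain it. Atoms of $z_a$ are always taken inside $I_a$.

If $w\le1$, we report $a$ when a position in $I_a$ has value one. For $1<w\le M$, put
$$R=2^{\lceil\sqrt\lambda\rceil},\qquad B=(\lambda+2)R,\qquad L=\lfloor\log_Bw\rfloor\le\sqrt\lambda,$$
$$C_0=18\lambda(\lambda+2)^{2L+2}B^2Q,\qquad C=\lceil4(L+1)RC_0\rceil .$$
We run $O(\lambda)$ independent copies of Figure 1. Once an index is reported, all copies delete its probes and ignore it.

> 1. At each 1-atom of each $z_a$, create a *probe* with probability $R^{-L}/4$, using pairwise independent coins. The probe enters level 0 and starts a monitor for $z_a$.
> 2. Suppose a probe entered level $j<L$ at the end of a $B^j$-atom $J$. It waits for the end of the first $B^{j+1}$-atom $J'$ that begins after $J$. If $J$ is one of the last $R$ of the $B^j$-atoms preceding $J'$, it enters level $j+1$. Otherwise it is deleted.
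> 3. When a level holds more than $C$ probes, evict the one that entered it first.
> 4. Report $a$ when one of its probes sees a window in $I_a$ of value at least $w$.
>
> **Fig. 1.** One copy of $\mathrm{Search}(w,Q)$.

A probe can carry out step 2 with its monitor and one counter for each open window.

**Lemma 3.** *Let the $z_a$ be evaluable in space $S$, and let $0<w\le M$ and $Q\ge1$. Then $\mathrm{Search}(w,Q)$ uses $O(n)+Q\lambda^{O(\sqrt\lambda)}S$ bits and reports only indices with $z_a^*(I_a)\ge w$. If*
$$\sum_a\min\big(1,z_a^*(I_a)/w\big)^2\le Q,$$
*then whp it reports every index with $z_a^*(I_a)\ge2(\lambda+2)w$.*

*Proof.* Only the last claim, for $w>1$, needs proof. By (9), such an index has at least three $w$-atoms. Let $I'_a$ be $I_a$ cut off at the end of its third $w$-atom, or all of $I_a$ if there is no third. The *ideal process* uses the intervals $I'_a$, never evicts, and does not stop upon a report. In it, the course of a probe is determined by its index and starting position.

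*Sources.* A 1-atom is a *source* of a $B^j$-atom $J$ if a probe created there would enter level $j$ at the end of $J$. Each $B^j$-atom has at most $R^j$ sources. We claim that each one, other than the first of its index, has exactly $R^j$.

Let $J''$ and $J'$ be consecutive $B^{j+1}$-atoms. By (9), $J''$ contains more than $R$ of the $B^j$-atoms. So the last $R$ that precede $J'$ lie inside or after $J''$, and none of them is the first $B^j$-atom. Step 2 promotes probes from exactly these $R$ atoms to $J'$. The claim follows by induction.

*Load.* By (9), $z_a^*(I'_a)\le3(\lambda+2)\min(w,z_a^*(I_a))$. By (7), the intervals $I'_a$ together contain at most $18\lambda(\lambda+2)^2Qw^2/B^{2j}$ of the $B^j$-atoms. The expected number of ideal entries into level $j$ is therefore at most
$$R^{j-L}\cdot18\lambda(\lambda+2)^2QB^{2(L+1-j)}\le C_0R^{L-j}.$$
By pairwise independence, this bound on the entries of other probes still holds after conditioning on the creation of any one probe.

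*Survival.* Fix an index with three $w$-atoms, and let $J^*$ be its second $B^L$-atom. Every $w$-atom contains a $B^L$-atom, so $J^*$ ends before the third $w$-atom begins. Choose one of the $R^L$ sources of $J^*$ uniformly.

For $j<L$, its probe leaves level $j$ at an atom $J'$ that is uniform among $R^{L-j-1}$ possibilities. Its stay at level $j$ lies between the beginning of the preceding $B^{j+1}$-atom and the end of $J'$. A position belongs to at most two such spans. Thus the expected number of other entries into level $j$ during this stay is at most $2RC_0$. At level $L$ it is at most $C_0$.

Call the probe *crowded* if, at some level, at least $C$ other probes enter during its stay. By Markov's inequality this has conditional probability at most $1/2$, averaged over the sources. The conditional probability that another source of $J^*$ creates a probe is at most $1/4$. So, with probability at least
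$$R^L\cdot\tfrac14R^{-L}\big(1-\tfrac12-\tfrac14\big)=\tfrac1{16},$$
exactly one source creates a probe, and that probe is not crowded. Hence, whp, every index with three $w$-atoms has such a probe in some copy.

Assume this event, and induct on time. As long as every index with three $w$-atoms has been reported by the end of its $I'_a$, all real entries are ideal entries. An uncrowded probe is then not evicted, and it sees the third $w$-atom unless its index was reported earlier. This maintains the induction. ∎

## 4 Coarse estimation for $p_1,\dots,p_d\in[1,2]$

Throughout this section all exponents are at most two, and Lemma 1 is used with $r=2$. Each regular function attached to a node agrees with $V$ on single positions.

### 4.1 One reweighting step

Fix a node $v$ and a window $I$. Suppose each child $c$ has regular functions $u_c$ and $z_c$. They are estimates from the previous and the present stage, respectively. We write $u(I)$ for $(u_c(I))_c$, and likewise $z(I)$.

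Monitor every $u_c$ throughout $I$. The item $a=(c,i)$ arrives at the first position where $u_c^*$ of the prefix of $I$ read so far is at least $2^i$. Its size is $\sigma_a=2^{i+1}$. Its *period* $I_a$ runs from that position until just before $(c,i+1)$ arrives, or until $I$ ends. Periods may be empty.

Arrivals are processed before the current update is passed to other subroutines. Let $I_G$ be the interval during which the group $G$ is current, and let $\Lambda$ be a sufficiently large multiple of $\lambda^3$.

> 1. When $G$ becomes current, do the following for all dyadic $\hat e\in[1,M^{O(1)}]$ and $w\in[1/(4\lambda+8),M]$. Sample each $a\in G$ independently with probability $q=\min(1,\Lambda\omega_a^Gw^2/\hat e)$. During $I_G$, run $\mathrm{Search}(w,5\Lambda)$ on the sample, with functions $z_{c(a)}$ and intervals $I_a\cap I_G$. Store the reports.
> 2. At the end, let $\omega=\omega(\sigma)$. Return the sum $Y$ of $(\omega_a^G+\omega_a)w^2/q$ over all reports $(G,\hat e,w,a)$.
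>
> **Fig. 2.** Algorithm Reweight.

**Lemma 4.** *Suppose that $z_c(J)^2\le K'u_c(J)V(c,J)$ for all children and windows, and that the $u_c$ and $z_c$ are evaluable in space $S_u$ and $S_z$. In space $(b\lambda)^{O(1)}S_u+\lambda^{O(\sqrt\lambda)}S_z$ one can compute $\hat f$ such that, whp,*
$$\|z(I)\|^2\le\hat f^2\le K_1K'\,\|u(I)\|\,V(v,I),\qquad K_1=\lambda^{O(1)}.$$

*Proof.* Assume that $I$ contains an update below $v$, since otherwise $Y=0$. For $a\in G$, put
$$z_{a,G}=z^*_{c(a)}(I_a\cap I_G),\qquad e_G=\sum_{a\in G}\omega_a^Gz_{a,G}^2,\qquad E=\sum_Ge_G .$$
We omit pairs with $z_{a,G}=0$ and groups with $e_G=0$. The remaining $e_G$ lie in $[1,M^{O(1)}]$.

*Upper bound.* Let $y_a=V(c(a),I)$. Windows in $I_a$ have $u_{c(a)}$-value below $\sigma_a$, so $z_{a,G}^2\le K'\sigma_ay_a$. By (1), (2) and Cauchy–Schwarz, both $E$ and $\sum_{a,G}\omega_az_{a,G}^2$ are at most $gK'\|\sigma\|\|y\|$. Also $\|\sigma\|\le4\|u(I)\|$ and $\|y\|\le(\lambda+1)V(v,I)$. A report requires that $a$ be sampled and that $w\le z_{a,G}$. Summing over $\hat e$ and $w$,
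$$\mathbb E[Y]\le O(\lambda)\sum_{a,G}(\omega_a^G+\omega_a)z_{a,G}^2\le\lambda^{O(1)}K'\|u(I)\|V(v,I). \tag{10}$$

*Lower bound.* For the analysis only, define
$$\mu_{a,G}=\omega_a^G+\min(\omega_a,\ \omega_a^GE/e_G),\qquad Z=\sum_{a,G}\mu_{a,G}z_{a,G}^2\ \ge E .$$
Divide the pairs $(a,G)$ into two classes according to which term attains the minimum. This splits $Z$ as $Z_1+Z_2$, and splits the vector $(\sum_Gz_{a,G})_a$ into two parts.

Each item is in at most $g$ groups, so by (1) the first part has norm at most $\sqrt{gZ_1}$. With inner sums restricted to the second class, the second part has norm at most
$$\sum_G\Big(\sum_a\omega_a^Gz_{a,G}^2\Big)^{1/2}\le\Big(\sum_G\frac{e_G}E\Big)^{1/2}\Big(\sum_G\frac E{e_G}\sum_a\omega_a^Gz_{a,G}^2\Big)^{1/2}\le\sqrt{Z_2}.$$
For each child, the intervals $I_a\cap I_G$ partition the part of $I$ that starts at its first update. Hence (8) gives
$$\|z(I)\|^2\le4\lambda^2(g+1)Z. \tag{11}$$

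For each $G$, consider the guess $\hat e\in[e_G,2e_G)$. For every $w$, the sum of $\min(1,z_{a,G}/w)^2$ over the sample has mean at most $2\Lambda$, allowing for rounding. By a Chernoff bound it is whp at most $5\Lambda$, so Lemma 3 applies.

Let $w_{a,G}$ be the largest dyadic number not exceeding $z_{a,G}/(2\lambda+4)$. Whp, $a$ is reported for $(G,\hat e,w_{a,G})$ whenever it is sampled. Thus $Y$ is at least the sampling estimate $\hat X$ of
$$X=\sum_{a,G}\mu_{a,G}w_{a,G}^2\ \ge\ Z/(4\lambda+8)^2 .$$
Since $\mu_{a,G}\le4\omega_a^GE/\hat e$, we may apply (3) with $\nu=4E/\Lambda$ and $\eta=1/4$. As $Z\ge E$, the choice of $\Lambda$ gives $Y\ge X/2$ whp. By (11), $\|z(I)\|^2\le\lambda^{O(1)}Y$.

Take the minimum of $O(\lambda)$ independent copies of $Y$, and multiply it by this last factor to obtain $\hat f^2$. The lower bound holds whp for every copy. By (10) and Markov's inequality, the upper bound holds whp for some copy.

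At most $\lambda^{O(1)}$ searches run at once. All samples, seeds and reports take $(b\lambda)^{O(1)}$ bits. The space bound follows from Lemma 3. ∎

### 4.2 Iterating the step

Let $f_0(v,J)$ be the number of updates below $v$ in $J$. For $k\ge1$, let $f_k=V$ at leaves and on single positions. In all other cases, obtain $\hat f$ from Lemma 4 on the window $J$, with $u_c=f_{k-1}(c,\cdot)$ and $z_c=f_k(c,\cdot)$. If $x_1,x_2$ are the values of $f_k(v,\cdot)$ on the halves of $J$, set
$$f_k(v,J)=\min\Big\{x_1+x_2,\ \max\big(\hat f,\sqrt{x_1^2+x_2^2}\big)\Big\}, \tag{12}$$
where the maximum is rounded up to a multiple of $1/\lambda$. Thus $f_k(v,\cdot)$ is regular for every choice of seeds.

**Lemma 5.** *Let $K=8K_1$. Whp, for all windows $J$, all nodes $v$ of height $h\ge1$ and all $1\le k\le\lambda$,*
$$\|(f_k(c,J))_c\|\le f_k(v,J),\qquad f_k(v,J)^2\le K^hf_{k-1}(v,J)V(v,J).$$

*Proof.* The first inequality also holds for $k=0$, and the second for $h=0$. Both hold on single positions. We induct on $h$, then $k$, then $|J|$.

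The quantity $\|z(J)\|$ is at most $\hat f$ by Lemma 4. It is also at most $\|z(J_1)\|+\|z(J_2)\|\le x_1+x_2$. This proves the first inequality.

For the second, let $W(J)=K_1K^{h-1}f_{k-1}(v,J)V(v,J)$. Lemma 4 and the first inequality for $k-1$ give $\hat f^2\le W(J)$. Both $f_{k-1}(v,\cdot)$ and $V(v,\cdot)$ are regular, so Cauchy–Schwarz gives $W(J_1)+W(J_2)\le W(J)$. By (12) and induction,
$$f_k(v,J)^2\le(1+1/\lambda)^{2\log_2|J|}\,W(J)\le8W(J).\qquad∎$$

A *tracker for $V$ with ratio $\alpha$* is started at a node $v$ and a position $s$. After each position $t\ge s$ it returns a value between $V(v,[s,t])$ and $\alpha V(v,[s,t])$, and these values are nondecreasing in $t$.

**Theorem 1.** *If all exponents lie in $[1,2]$, there is a tracker for $V$ with ratio $\lambda^{O(D)}$ that is correct whp and uses $\lambda^{O(\lambda^{3/4})}$ bits.*

*Proof.* Lemma 5 gives $f_k\ge V$ by induction on height. Since $f_0\le MV$, (4) gives $f_k\le2K^DV$ for $k=\lceil\log_2\lambda\rceil$. Run a monitor for $f_k(v,\cdot)$ and return $2\lambda f_k^*(v,[s,t])$.

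To evaluate (12), we run Lemma 4 on each open subwindow and keep the values of completed left halves. The space obeys (5) with $T=O(\lambda)$, $x=(b\lambda)^{O(1)}$ and $y=\lambda^{O(\sqrt\lambda)}$. Both $(3x)^k$ and $(3y)^D$ are $\lambda^{O(\lambda^{3/4})}$. ∎

## 5 Coarse estimation for $p_1,\dots,p_d\in[1,r]$

We now allow exponents above two. Theorem 1 supplies a tracker $\rho'$ for $V'$, with a dyadic ratio $\alpha=\lambda^{O(D)}$. We use it to test whether $V$ exceeds a threshold $H$, in space roughly $(V'/H)^2$.

### 5.1 Threshold tests

A *task* of height $h$ is a triple $(v,I,\tau)$, where $v$ has height $h$, $I$ is an interval, and $\tau\in[1,M^{O(1)}]$ is dyadic with $\tau\ge(4\alpha)^hV'(v,I)$. Note that $(4\alpha)^D\le M^{O(1)}$.

Run $\rho'$ on every child from the beginning of $I$. The item $a=(c,i)$ arrives when the tracker of $c$ first reaches $2^i$. Its period $I_a$ is defined as before, and its size is $\sigma_a=(4\alpha)^{h-1}2^{i+1}$. Then $(c,I_a,\sigma_a)$ is a task of height $h-1$, and
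$$\|\sigma\|\le\|\sigma\|'\le\tau. \tag{13}$$
Let $\pi$ be the online weights of Lemma 2 for $\|\cdot\|'$.

We attach values $f_0,f_1,\dots$ to each task. Let $f_0=\tau$. For $k\ge1$, let $f_k=V(v,I)$ if $v$ is a leaf or $V(v,I)=0$. Otherwise let $H_k$ be the least dyadic $H\ge1$ such that $\mathrm{Test}_k(H')$ of Figure 3 rejects for all dyadic $H'\in[H,\tau)$. Put
$$f_k=\min(f_{k-1},H_k).$$

For dyadic $H<\tau$, the procedure $\mathrm{Eval}_k(H)$ decides whether $f_k>H$ and, if so, returns $f_k$. At a leaf it keeps a counter. Elsewhere it records whether an update occurred, and runs $\mathrm{Test}_j(H')$ for all $1\le j\le k$ and all dyadic $H'\in[\max(1,H),\tau)$.

In Figure 3, $u_a$ and $z_a$ denote the values $f_{k-1}$ and $f_k$ of the task of item $a$, so that $z\le u$. We put $\theta=H/\tau$ and call $a$ *large* if $z_a>\theta\sigma_a/2$. Here $\Lambda$ is a sufficiently large multiple of $\lambda$.

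> 1. Run $\mathrm{Eval}_{k-1}(\theta\sigma_a/2)$ on every item. At the end, let $U=\{a:u_a>\theta\sigma_a/2\}$. Let $\omega=\omega(u_U)$, for the norm $\|\cdot\|$ and the exponent $r$.
> 2. For each item $a$ and each dyadic $w\in[\theta\sigma_a/2,\sigma_a)$, take an independent uniform $\xi_{a,w}\in(0,1]$. Run $\mathrm{Eval}_k(w)$ on $a$. Discard this call as soon as $\xi_{a,w}$ exceeds the present value of
> $$q_{a,w}=\min\big(1,\ 4\Lambda g\pi_aw^2/(\theta\sigma_a)^2\big).$$
> 3. For large $a$, let $w_a$ be the dyadic number with $w_a<z_a\le2w_a$, and put
> $$m_a=\min\big(g\pi_az_a^2/(\theta\sigma_a)^2,\ \omega_az_a^r/H^r\big).$$
> Sum $m_a/q_{a,w_a}$ over the large items whose call $(a,w_a)$ was not discarded. Accept if this sum is at least $4^{-r}/4$.
>
> **Fig. 3.** Algorithm $\mathrm{Test}_k(H)$.

Every large item belongs to $U$, and a surviving call $(a,w_a)$ reveals $z_a$. So step 3 can be carried out. The procedures do not need to know the end of $I$ in advance.

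### 5.2 Analysis

We use $k=O(\log\lambda)$ stages.

**Lemma 6.** *There is $K=O(\lambda)$ such that, whp, every task of height $h$ satisfies, for $k\ge1$,*
$$f_k\ge V(v,I),\qquad f_k^r\le K^hf_{k-1}^{r-1}V(v,I).$$

*Proof.* Leaves and tasks without updates are immediate. For the other tasks we induct on $h$ and then $k$, proving in addition that $\|z\|\le f_k$. We may therefore use $\|u\|\le f_{k-1}$, which for $k=1$ is (13).

The $q_{a,w}$ never increase, so calls survive independently with their final probabilities. These satisfy $q_{a,w_a}\ge\min(1,\Lambda m_a)$. Let $X$ be the sum of $m_a$ over the large items. By (3), the sum in step 3 is whp within $X/2+4^{-r}/8$ of $X$. Hence the test accepts if $X\ge4^{-r}$, and it accepts only if $X\ge4^{-r}/12$.

Suppose $\|z\|>H$. By (13), the items that are not large have total norm at most $H/2$. Divide the large items according to which term attains $m_a$. One of the two classes, say $P$, has $\|z_P\|>H/4$.

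- If $P$ is the first class, Lemma 2 and (6) give $\|z_P\|^2\le g\tau^2\sum_{a\in P}\pi_a(z_a/\sigma_a)^2\le H^2X$.
- If $P$ is the second class, (1) gives $\|z_P\|^r\le H^rX$.

In both cases $X\ge4^{-r}$, and the test accepts. Since also $\|z\|\le\|u\|\le f_{k-1}\le\tau$, we obtain $\|z\|\le\min(f_{k-1},H_k)=f_k$.

Let $y_a=V(c(a),I_a)$. The periods of a child contain all its updates, and there are $O(\lambda)$ of them. Thus $V(v,I)\le\|y\|\le O(\lambda)V(v,I)$. As $y\le z$ by induction, $f_k\ge V(v,I)$.

If $\mathrm{Test}_k(H)$ accepts, then (1) and the induction hypothesis give
$$H^r\le12\cdot4^r\sum_{a\in U}\omega_az_a^r\le12\cdot4^rK^{h-1}\|u\|^{r-1}\|y\|\le O(\lambda)K^{h-1}f_{k-1}^{r-1}V(v,I).$$
When $H_k>1$, the test at $H_k/2$ accepts, and the claim follows for a suitable $K$. When $H_k=1$, it follows from $f_{k-1}\ge V(v,I)\ge1$. ∎

**Theorem 2.** *If all exponents lie in $[1,r]$, there is a tracker for $V$ with ratio $\lambda^{O(D)}$ that is correct whp and uses $\Delta_h\lambda^{O(\lambda^{3/4})}$ bits at height $h$.*

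*Proof.* We first bound the space of $\mathrm{Eval}_k(H)$ at height $h$ by $S(k,h)(\tau/H)^2$. In a test, step 1 makes $O(b\lambda)$ calls, each of space $4S(k-1,h-1)/\theta^2$.

At any time, step 2 uses $S(k,h-1)$ times the sum of $(\sigma_a/w)^2$ over the surviving calls. The terms of this sum are independent and at most $4/\theta^2$. Its mean is at most
$$O(\lambda)\cdot\Lambda g\sum_a\pi_a/\theta^2=\lambda^{O(1)}/\theta^2 .$$
By a Chernoff bound, the sum is whp $\lambda^{O(1)}/\theta^2$ at all times.

The costs of the thresholds in $\mathrm{Eval}$ form a geometric series. So (5) holds with $x=(b\lambda)^{O(1)}$ and $y=\lambda^{O(1)}$, and with $T=\lambda^{O(\lambda^{3/4})}$ covering the $b$ trackers and the seeds. Hence $S(k,h)=\lambda^{O(\lambda^{3/4})}$.

Let $\kappa$ be the least dyadic number that is at least $2\alpha(4\alpha)^h\sqrt{\Delta_h}$. From the starting position, run $\rho'$ on $v$, and run $\mathrm{Eval}_k(\tau/\kappa)$ for each dyadic $\tau\in[1,M^{O(1)}]$. Discard a copy once $\tau<(4\alpha)^h\rho'$. Every remaining copy is then a task.

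Answer zero until an update occurs, and afterwards use the least remaining $\tau$. By (6) it satisfies $\tau/\kappa<V\le f_k$, so the copy returns $f_k$. By Lemma 6 and (4), $f_k\le2K^DV$ for a suitable $k=O(\log\lambda)$. A running maximum makes the answers nondecreasing. The space is $O(\lambda)\kappa^2S(k,h)=\Delta_h\lambda^{O(\lambda^{3/4})}$. ∎

## 6 Estimating hybrid norms to within $1\pm\epsilon$

A third iteration removes the approximation ratio. Let $\rho$ be the tracker of Theorem 2, with $\rho=V$ at leaves, and let $\alpha=\lambda^{O(D)}$ now denote its ratio. Choose $\eta=\Theta(\epsilon/D)$ so that $\eta\le1/2$ and $K=(1-\eta)^{-3r-1}$ satisfies $K^D\le1+\epsilon/3$. At height $h$, put
$$\alpha_0=2\alpha^{D+1},\qquad\Gamma=64g\alpha^4\alpha_0^2\delta_h/\eta^4,$$
and let $\Lambda$ be a sufficiently large multiple of $\alpha_0^{2r}\lambda/\eta^2$.

Let $f_0(v,I)=\alpha^h\rho(v,I)$, and let $f_k=V$ at leaves. Figure 4 defines the other values. It returns zero if there are no updates.

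> 1. Run $\rho$ on every child from the beginning of $I$. The item $a=(c,i)$, of size $\sigma_a=2^i$, arrives when the tracker of $c$ first reaches $2^i$. Its interval $I_a$ now extends from its arrival to the end of $I$. Maintain the online weights $\pi$ for $\|\cdot\|'$.
> 2. Compute $u_a=f_{k-1}(c(a),I_a)$ for every item.
> 3. Take independent uniform $\xi_a\in(0,1]$. Compute $z_a=f_k(c(a),I_a)$, discarding the call as soon as $\xi_a>q_a=\min(1,\Lambda\Gamma\pi_a)$.
> 4. At the end, *choose* for each child $c$ with an update the item $(c,i)$ with the largest $2^i\le\max(1,\eta\rho(c,I)/\alpha)$. Restrict $u$ and $z$ to the chosen items, and let $\omega=\omega(u)$ for $\|\cdot\|$ and $r$. A chosen item is *good* if $\omega_au_a^r\le\Gamma\pi_a\|u\|^r$.
> 5. Let $\hat X$ be the sum of $\omega_az_a^r/q_a$ over the good items whose calls survived. Return $f_k(v,I)=(1-\eta)^{-3}\hat X^{1/r}$.
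>
> **Fig. 4.** Algorithm $\mathrm{HybridEst}_k(v,I)$.

**Lemma 7.** *Whp, for all intervals $I$, all nodes $v$ of height $h$ and all $1\le k\le O(\lambda)$,*
$$f_k(v,I)\ge V(v,I),\qquad f_k(v,I)^r\le K^hf_{k-1}(v,I)^{r-1}V(v,I).$$

*Proof.* Leaves are immediate. Write $V=V(v,I)$ and assume $V>0$. We induct on $h$ and then $k$, proving in addition that $\|z\|\le f_k(v,I)$.

The chosen items do not depend on $k$, so we may use $\|u\|\le f_{k-1}(v,I)$. For $k=1$ this holds because $\|u\|\le\alpha^hV$. For chosen $a$, let $y_a=V(c(a),I_a)$. By induction and (4), both $u_a$ and $z_a$ lie in $[y_a,\alpha_0y_a]$.

The updates to $c$ that precede its chosen item have norm at most $\eta V(c,I)$. Indeed, there are none if $i=0$, and otherwise their norm is less than $2^i\le\eta V(c,I)$. Thus
$$(1-\eta)V\le\|y\|\le V .$$
The choice of $i$ also gives $\sigma_a\ge\eta y_a/(2\alpha)$. For the vector of all item sizes, (6) gives $\|\sigma\|'\le2\alpha\sqrt{\delta_h}\,V$.

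Let $P$ be the set of chosen items that are not good. Since $\sum_a\omega_au_a^r=\|u\|^r$, we have $\sum_{a\in P}\pi_a\le1/\Gamma$. By Lemma 2 and (6),
$$\|z_P\|^2\le g\cdot4\alpha^2\delta_hV^2\cdot\frac{(2\alpha\alpha_0/\eta)^2}{\Gamma}=\frac{\eta^2V^2}4\le\eta^2\|z\|^2 .$$
Let $X$ be the sum of $\omega_az_a^r$ over the good items. By (1), $X\ge(1-\eta)^r\|z\|^r$. Each good item satisfies
$$\omega_az_a^r\le\alpha_0^r\,\Gamma\pi_a\|u\|^r\le(2\alpha_0^2)^r\,\Gamma\pi_aX .$$
Calls survive independently with their final probabilities $q_a$. Apply (3) with $\nu=(2\alpha_0^2)^rX/\Lambda$ and accuracy $\eta/2$. Whp, $|\hat X-X|\le\eta X$.

It follows that $f_k(v,I)\ge\|z\|/(1-\eta)$, which is at least both $\|z\|$ and $V$. In the other direction, (1) and the induction hypothesis give
$$f_k(v,I)^r\le KX\le K^h\sum_a\omega_au_a^{r-1}y_a\le K^h\|u\|^{r-1}\|y\|\le K^hf_{k-1}(v,I)^{r-1}V.\qquad∎$$

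**Theorem 3.** *Fix $r\ge2$. For every order $d$, all sides $n_i\ge2$, all exponents $p_i\in[1,r]$, every $M\ge N$ and every $0<\epsilon\le1/2$, there is a one-pass algorithm with the following property. On any insertion-only stream of length at most $M$, it estimates $\|A\|_{p_1,\dots,p_d}$ to within a factor $1\pm\epsilon$, with probability at least $3/4$, using*
$$\Big(\prod_{i=1}^dn_i^{\max(0,\,1-2/p_i)}\Big)\cdot(\epsilon^{-1}\log M)^{O(\log^{3/4}M)}$$
*bits. The hidden constant depends only on $r$.*

*Proof.* Return $f_k$ at the root, on the whole stream. By Lemma 7 and (4), whp,
$$V\le f_k\le(1+\epsilon/3)\,\alpha_0^{(1-1/r)^k}\,V\le(1+\epsilon)V$$
for a suitable $k=O(\log(\lambda/\epsilon))$.

At height $h$, step 1 uses $b\Delta_{h-1}\lambda^{O(\lambda^{3/4})}$ bits, and step 2 makes $O(b\lambda)$ calls. By Lemma 2 and a Chernoff bound, the number of surviving calls in step 3 is whp at most
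$$O(g\Lambda\Gamma)=\delta_h(\lambda\alpha_0/\epsilon)^{O(1)}$$
at all times. So the space at height $h$, divided by $\Delta_h$, obeys (5) with
$$T=\lambda^{O(\lambda^{3/4})},\qquad x=O(b\lambda),\qquad y=(\lambda\alpha_0/\epsilon)^{O(1)} .$$
Here $(3x)^k=(\lambda/\epsilon)^{O(\lambda^{3/4})}$. Since $\alpha_0=\lambda^{O(D^2)}$, we also have $(3y)^D=\lambda^{O(D^3)}\epsilon^{-O(D)}$. The theorem follows from $D=O(\lambda^{1/4})$ and $\Delta_D\le2^{\lambda^{1/4}}\Delta$. ∎

**Lower bounds.** The factor $\Delta$ is necessary, by the usual reduction from set disjointness [1]. In that problem, $t$ players hold subsets of a universe of size $n$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Any one-way protocol that distinguishes the two cases with probability $3/4$ communicates $\Omega(n/t)$ bits in total [7, 11].

Fix all indices with $p_i\le2$, and use the remaining $n=\prod_{p_i>2}n_i$ entries as the universe. The all-ones tensor on these entries has norm $T=\prod_{p_i>2}n_i^{1/p_i}$. Let $t=\lceil4T\rceil$ players insert their sets in turn and pass on the memory of the algorithm. The stream has length at most $5N$.

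The norm is at most $T$ in the first case and at least $4T$ in the second. An estimate with $\epsilon\le1/2$ therefore distinguishes them, and the space is $\Omega(n/t^2)=\Omega(\Delta)$. Hence Theorem 3 is optimal up to a factor $N^{o(1)}$ for fixed $r$ and $\epsilon$ and $5N\le M\le N^{O(1)}$.

We leave open whether the factor $N^{o(1)}$ can be made polylogarithmic uniformly in $d$, and whether the theorem extends to exponents $p_i=\infty$.
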